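\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cyc}{\operatorname{cyc}}

\begin{document}

\title{A sharp threshold for perfectly safe data aggregation with vanishing error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deck of $N$ cards is dealt at random among $m$ agents. They wish to learn the deal through public announcements, without changing the probability that an eavesdropper, who has no cards, assigns to any agent holding any card. We observe that in Fern\'andez-Duque's shifted projection protocol, one agent puts a group structure on the deck to suit her hand, after which each hand is in effect announced up to translation. We ask what happens if nobody prepares the deck.

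The resulting \emph{jigsaw protocol} is deterministic, takes one simultaneous round and is always perfectly safe, but it may fail to inform the agents. We find the threshold, in terms of the hand sizes, beyond which it succeeds with probability tending to one. Up to a factor $1+o(1)$ in this threshold, no perfectly safe protocol does better, however interactive or randomized. When all hands have $a$ cards, the jigsaw protocol passes from failure to success at $a=\ln N+o(1)$. It follows that the smallest deck allowing $m$ agents to succeed with high probability has $(1+o(1))m\ln m$ cards.
\end{abstract}

\section{Introduction}

Suppose that several agents each hold part of some confidential data, which they must pool over a channel monitored by an eavesdropper, Eve. Following \cite{sadi}, we represent the data by a deal of cards. The whole deck is distributed among the agents, and each of them should end up knowing every hand. The exchange is \emph{perfectly safe} if it tells Eve nothing about the owner of any single card.

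The shifted projection protocol \cite{shifted} achieves this by relying on one agent, Alice. She holds almost all of the cards, and begins by labelling the deck so that the remaining ones form a hyperplane. We will see that the rest of that protocol has a simple description: there is a group acting on the deck, and each hand is revealed up to the action of this group. The hands thus become pieces of a jigsaw puzzle, and Alice's labelling guarantees that they fit together in essentially one way.

This suggests our question. \emph{If the labelling is fixed before the cards are dealt, when do the pieces still fit together in only one way?} The answer is that, on all but a vanishing fraction of deals, they do so essentially whenever any perfectly safe protocol could succeed.

To be precise, let the hands have sizes $\tau_1,\dots,\tau_m$, with sum $N$. Write $\tau_S=\sum_{i\in S}\tau_i$ for a set $S$ of agents, and define the \emph{index}
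\begin{equation}\label{EqIndex}
\kappa(\tau)=\min_{S\neq\varnothing}\frac{\tau_S\ln(eN/\tau_S)}{|S|\ln N}.
\end{equation}
Fix $\eps>0$ and let $N\to\infty$. If $\kappa\geq1+\eps$ and every agent announces her hand up to a cyclic shift, then all of them learn the deal with probability $1-o(1)$. If $\kappa\leq1-\eps$, then under any perfectly safe protocol this has probability $o(1)$. For equal hands we locate the threshold of the jigsaw protocol to within $o(1)$ cards. In that case we also obtain protection for pairs of cards when $N$ is a prime power, and for triples when $N-1$ is.

\subsection{Comparison to earlier results}

The aggregation problem was posed by Fern\'andez-Duque and Goranko \cite{sadi}, whose protocols prevent Eve from being certain about any card. Perfect safety, and its extension to sets of $k$ cards, were formalized for two communicating agents by Swanson and Stinson \cite{swanson}. In that setting, translates of difference sets had been used as announcements by Albert et al.\ \cite{albert}. The closest work to ours is \cite{shifted}. With $m$ agents in all, its protocol needs at least $4(m-1)^2$ cards, of which Alice holds a fraction of at least $1-1/m$. We need about $m\ln m$ cards, dealt equally. In exchange we accept a vanishing probability that the agents remain uninformed, whereas the protocol of \cite{shifted} never fails. Our failures are visible to everyone and do not affect safety. This is the opposite compromise to that of \cite{almost}, where safety is relaxed.

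For long sequences of independent observations, the limits of secrecy under public discussion were determined by Csisz\'ar and Narayan \cite{CN}, and applied to secure computation by Tyagi, Narayan and Gupta \cite{TNG}. Here there is a single deal, secrecy is exact, and the number of agents may grow. Our impossibility argument is a variant of known bounds on secret keys \cite{FW,TW}. The main work lies in showing that one fixed protocol meets this bound. For this we use, among other things, the entropy method of Radhakrishnan \cite{radha}, as developed for hypergraph matchings in \cite{luria}. Unique reassembly has also been studied for a different kind of random jigsaw, made of squares with coloured edges \cite{BBN}.

\subsection{Layout of the article}

Section \ref{SecExample} works through a small example and Section \ref{SecFormal} fixes the model. Section \ref{SecProt} defines the protocol and states the main theorems, and Section \ref{SecShift} relates it to shifted projections. We exclude rearrangements of few cards in Section \ref{SecFew} and of many cards in Section \ref{SecMany}. Section \ref{SecOpt} proves optimality, and Section \ref{SecDecks} draws consequences for the size of the deck.

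\section{A motivating example}\label{SecExample}

Arrange the cards $0,\dots,8$ around a circle, and suppose that Alice holds $\{0,1,3\}$, Bob holds $\{2,4,8\}$ and Cath holds $\{5,6,7\}$.

\subsection{The announcements}

Each agent announces the gaps between consecutive cards of her hand, as a cyclic sequence with no marked starting point. Alice says $(1,2,6)$, Bob says $(2,4,3)$ and Cath says $(1,1,7)$.

Alice sees that Cath must hold $\{4,5,6\}$, $\{5,6,7\}$ or $\{6,7,8\}$. These leave Bob with $\{2,7,8\}$, $\{2,4,8\}$ or $\{2,4,5\}$, and only the second has the gaps he announced. Hence the deals compatible with the announcements are the nine rotations of the actual one. Each agent picks out the right rotation by looking at her own cards. For Eve, every card belongs to every agent in three rotations out of nine, so her probabilities are unchanged.

\subsection{An unlucky deal}

Had Bob held $\{2,5,6\}$ and Cath $\{4,7,8\}$, both would have announced $(3,1,5)$, and Alice could not tell their hands apart. The compatible deals would still be closed under rotation, so Eve would still learn nothing about any card.

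\subsection{Passing to more agents}

Now give $a$ cards to each of $m$ agents, with $m$ large. There are $N^m$ ways to rotate the pieces, and $m$ independent random hands partition the deck with probability roughly $e^{-N}$. This suggests that false solutions disappear when $N^me^{-N}<1$, that is, when $a>\ln N$. The rotated pieces are far from independent, so this is only a heuristic, but we will prove that its prediction is right.

\section{Formalizing the problem}\label{SecFormal}

\subsection{Deals and protocols}

The agents are $1,\dots,m$, where $m\geq2$. A \emph{distribution type} is a vector $\tau=(\tau_1,\dots,\tau_m)$ of positive integers, and the deck $\Omega$ has $N=\sum_i\tau_i$ cards. A \emph{deal} is a partition $H=(H_1,\dots,H_m)$ of $\Omega$ with $|H_i|=\tau_i$, and the actual deal is chosen uniformly. We write $H_S=\bigcup_{i\in S}H_i$.

\begin{definition}
A \emph{protocol} is a finite rooted tree. Each internal node specifies a speaker and, for each hand of the appropriate size, a probability distribution according to which she publicly selects a child. A \emph{run} is a path from the root to a leaf. The pair $(H,\rho)$ is an \emph{execution} if $\prob(\rho\mid H)>0$, and then $H$ is a \emph{possible deal} after $\rho$.
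\end{definition}

Unlike \cite{shifted}, we do not require choices to be uniform; this only strengthens our impossibility results. Grouping the choices along a run by speaker gives nonnegative functions $w_i^\rho$ such that
\begin{equation}\label{EqProduct}
\prob(\rho\mid H)=\prod_iw_i^\rho(H_i),\qquad \sum_\rho\prod_iw_i^\rho(B_i)=1.
\end{equation}
The second identity holds for all sets $B_i\subseteq\Omega$ with $|B_i|=\tau_i$, disjoint or not.

\subsection{Success and safety}

\begin{definition}
An execution $(H,\rho)$ is \emph{informative} if every other possible deal $H'$ after $\rho$ has $H_i'\neq H_i$ for all $i$. A protocol \emph{succeeds} when its execution is informative.

A protocol is \emph{$k$-perfectly safe} if, for any $k$ cards, the tuple of their owners is independent of the run. It is \emph{perfectly safe} if this holds for $k=1$.
\end{definition}

Asymptotic notation refers to $N\to\infty$. Once $\eps$ is fixed, all estimates are uniform in $m$, in $\tau$ and in the groups considered.

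\section{The jigsaw protocol}\label{SecProt}

\begin{definition}[jigsaw protocol]
Let $G$ be a publicly known group of permutations of $\Omega$. In the \emph{jigsaw protocol over $G$}, each agent $i$ announces the orbit $\{gH_i:g\in G\}$. The \emph{cyclic} jigsaw protocol is the case where $G=\Omega=\mathbb Z_N$, acting by addition.
\end{definition}

No announcement depends on another, so they may all be made at once. Recall that $G$ is \emph{$k$-transitive} if any $k$-tuple of distinct cards is sent to any other by some $g\in G$, and \emph{sharply} so if $g$ is unique. A sharply $1$-transitive group is called \emph{regular}.

\begin{lemma}\label{LemSafe}
If $G$ is $k$-transitive, the jigsaw protocol over $G$ is $k$-perfectly safe.
\end{lemma}

\begin{proof}
Given the run, the deal is uniform on a $G$-invariant set. The conditional law of the owners of a $k$-tuple of distinct cards is therefore the same for all tuples, and so equals the law for a uniformly random tuple. For any fixed deal the latter depends only on $\tau$, so it does not depend on the run.
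\end{proof}

\begin{definition}
A \emph{rearrangement} of $H$ is a tuple $(g_1,\dots,g_m)\in G^m$ such that $(g_1H_1,\dots,g_mH_m)$ is a deal. We call $H$ \emph{rigid} if every rearrangement has $g_1=\dots=g_m$.
\end{definition}

\begin{lemma}\label{LemRigid}
The jigsaw protocol succeeds on every rigid deal. If it succeeds on $H$, then the possible deals are exactly the $gH$ with $g\in G$, and it succeeds on all of them. In particular, the run determines whether it has succeeded.
\end{lemma}

\begin{proof}
If $H$ is rigid, every possible deal has the form $gH$. If moreover $gH_i=H_i$, then the tuple with $g$ in position $i$ and the identity elsewhere is a rearrangement, so $g=1$.

Suppose next that the protocol succeeds on $H$, and let $H'=(g_iH_i)_i$ be possible. Then $g_1^{-1}H'$ is possible and has first hand $H_1$, so $H'=g_1H$. Since $G$ permutes the possible deals, success on $H$ implies success on each $gH$.
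\end{proof}

We can now state our results. The first uses the index $\kappa$ from \eqref{EqIndex}.

\begin{theorem}\label{TheoMain}
Fix $\eps\in(0,1)$ and let $\tau$ be a distribution type.
\begin{enumerate}
\item If $\kappa(\tau)\geq1+\eps$, the cyclic jigsaw protocol is perfectly safe and succeeds with probability $1-o(1)$.
\item If $\kappa(\tau)\leq1-\eps$, every perfectly safe protocol succeeds with probability $o(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{TheoEqual}
Fix $\eps\in(0,1)$ and $k\in\{1,2,3\}$. Suppose that every agent holds $a$ cards and that $G$ is sharply $k$-transitive on the $N=ma$ cards.
\begin{enumerate}
\item If $a\geq k\ln N+\eps$, the jigsaw protocol over $G$ is $k$-perfectly safe and succeeds with probability $1-o(1)$.
\item If $a\leq k\ln N-\eps$, it succeeds with probability $o(1)$.
\item Every $k$-perfectly safe protocol succeeds with probability at most $(1+o(1))e^a/m^k$.
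\end{enumerate}
\end{theorem}

For $k=1$ any group of order $N$ will do. For $k=2$ we may use the affine group of a finite field, and for $k=3$ the group $\mathrm{PGL}_2$ acting on a finite projective line. In all cases $|G|=N(N-1)\cdots(N-k+1)$, and
\begin{equation}\label{EqFix}
\text{every element of $G$ other than $1$ fixes at most two cards.}
\end{equation}

\section{Shifted projections as jigsaws}\label{SecShift}

Before proving the theorems, we justify our description of the protocol of \cite{shifted}. There Alice identifies the deck with $\mathbb F_q^d\times\mathbb F_q$ so that she holds the complement of a \emph{transversal hyperplane}
\[V=\{(x,z):z=\alpha\cdot x+\beta\}.\]
Every other agent $i$ holds more than $q^{d-1}$ points of $V$, and announces her \emph{shifted projection} $\{x+\alpha:(x,z)\in H_i\}$.

\begin{prop}
The maps $\gamma_{s,t}(x,z)=(x-s,\;z+s\cdot x+t)$, for $s\in\mathbb F_q^d$ and $t\in\mathbb F_q$, form a regular group $G$. Every deal $H$ as above is rigid for $G$, and the possible deals after the shifted projection protocol are exactly the $gH$ with $g\in G$.
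\end{prop}

\begin{proof}
We have $\gamma_{s',t'}\gamma_{s,t}=\gamma_{s+s',\,t+t'-s\cdot s'}$ and $\gamma_{s,t}(0,0)=(-s,t)$, so $G$ is a regular group. The image $\gamma_{s,t}V$ has slope $\alpha+s$, and its constant term runs through $\mathbb F_q$ as $t$ does. Thus $G$ is also regular on the transversal hyperplanes. Since $(x-s)+(\alpha+s)=x+\alpha$, it preserves shifted projections. A hyperplane and the shifted projections determine the deal, so the possible deals form the orbit of $H$.

Given a rearrangement, multiply it by a common element so that Alice's entry is $1$. For any other agent, $g_iH_i\subseteq V\cap g_iV$. Distinct hyperplanes share at most $q^{d-1}$ points, so $g_iV=V$ and $g_i=1$.
\end{proof}

Thus Alice's labelling makes \emph{every} deal compatible with her hand rigid. When the other hands are equal, such a guarantee forces her to hold most of the deck.

\begin{prop}\label{PropWorst}
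Let $G$ be regular and $m\geq3$. Suppose that Alice holds $A$ and that all other hands have $b$ cards. If the jigsaw protocol over $G$ succeeds on every deal in which Alice holds $A$, then $|A|/N>1-3/(m-2)$.
\end{prop}

\begin{proof}
Put $U=\Omega\setminus A$ and $M=|U|=(m-1)b$. Suppose that $|U\cap g^{-1}U|\geq3b$ for some $g\neq1$. The graph joining each $x$ to $gx$ is $3$-colourable, so there is a $b$-set $B$ such that $B$ and $gB$ are disjoint subsets of $U$. Two agents holding these hands could exchange them without Alice noticing, contrary to our assumption. Hence
\[M(M-1)=\sum_{g\neq1}|U\cap g^{-1}U|<3bN,\]
and $M/N<3b/(M-1)\leq3/(m-2)$.
\end{proof}

\section{Moving few cards}\label{SecFew}

In a rearrangement, call the agents sharing a value of $g_i$ a \emph{class}. A non-constant rearrangement is \emph{normal} if no class holds more cards than the class with $g_i=1$. Its \emph{support} is the nonempty set $S=\{i:g_i\neq1\}$. Multiplying on the left by a common element shows that every non-rigid deal has a normal rearrangement.

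We call a nonempty set $S$ \emph{movable} if there are $g_i\neq1$, for $i\in S$, such that the sets $g_iH_i$ partition $H_S$. Supports are movable. Whenever a set $S$ is under discussion, we write
\[M=\tau_S,\qquad u=M/N.\]
This section rules out movable sets with small $u$.

Give agent $i$ a set of $\tau_i$ \emph{slots}, and generate the deal by a uniformly random bijection $X$ from slots to cards. For a slot $t$ of agent $i$, write $g_t$ for $g_i$. If $S$ is movable, there is a permutation $\psi$ of its $M$ slots such that
\begin{equation}\label{EqPsi}
X(\psi(t))=g_tX(t).
\end{equation}
Given $\psi$ and the $g_i$, the restriction of $X$ to these slots is determined by one value on each cycle of $\psi$. This restriction is uniform among $N(N-1)\cdots(N-M+1)\geq(N/e)^M$ injections. If $\cyc\psi$ denotes the number of cycles, then
\begin{equation}\label{EqCycles}
\sum_\psi M^{\cyc\psi}=M(M+1)\cdots(2M-1)\leq(2M)^M.
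\end{equation}
Finally, for positive constants with $Cu_0^\gamma\leq1/2$, dominated convergence gives
\begin{equation}\label{EqSum}
\sum_{1\leq M\leq u_0N}\big(C(M/N)^\gamma\big)^M=o(1).
\end{equation}

\begin{lemma}\label{LemFewEqual}
Under the hypotheses of Theorem \ref{TheoEqual}(1), there is a constant $u_0>0$ such that, with probability $1-o(1)$, no set with $u\leq u_0$ is movable.
\end{lemma}

\begin{proof}
Fix $S$, $\psi$ and the $g_i$. By \eqref{EqFix}, there are at most $2\leq M$ choices for $X$ on a cycle of length one. There are at most $N=M/u$ choices on each longer cycle, and at most $M/2$ such cycles. So \eqref{EqPsi} has at most $M^{\cyc\psi}u^{-M/2}$ solutions. By \eqref{EqCycles},
\[\prob(S\text{ is movable})\leq|G|^{|S|}(2e\sqrt u)^M.\]
Both $|G|^{|S|}$ and the number of sets of $|S|$ agents are at most $e^{a|S|}=e^M$. Now apply \eqref{EqSum} with $C=2e^3$ and $\gamma=1/2$.
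\end{proof}

For arbitrary types this count is too wasteful, since hands may have as few as two cards. We must also use the fact that each cycle of $\psi$ imposes an equation on the shifts.

\begin{lemma}\label{LemFew}
Under the hypotheses of Theorem \ref{TheoMain}(1), there is $u_0=u_0(\eps)>0$ such that, with probability $1-o(1)$, no set with $u\leq u_0$ is movable.
\end{lemma}

\begin{proof}
The hypothesis says that every nonempty set $T$ of agents satisfies
\begin{equation}\label{EqHyp}
N^{(1+\eps)|T|}\leq(eN/\tau_T)^{\tau_T}.
\end{equation}
For large $N$, this implies that $\tau_i\geq2$ for all $i$. Number the agents so that $\tau_1\geq\dots\geq\tau_m$. Fix $M<N$, and define $\lambda$, $z_i$ and $y(S)$ by
\[u^{-\lambda}=N^{1+\eps},\qquad z_i=\min(1,\lambda/\tau_i),\qquad y(S)=\sum_{i\in S}(1-z_i).\]
Note that $z_1\leq\dots\leq z_m$. Let $S$ be a set with $\tau_S=M$.

\paragraph{Counting shifts.}
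Since the shifts are nonzero, $\psi$ has no fixed points, and $\cyc\psi\leq M/2$. Say that a cycle is \emph{closed} by the highest-numbered agent having a slot in it. Let $F=F(\psi)$ be the set of agents of $S$ who close no cycle. By \eqref{EqPsi}, the shifts $g_t$ sum to zero along each cycle.

Choose the $g_i$ in order. For $j\in S\setminus F$, the earlier choices determine $\mu g_j\in\mathbb Z_N$ for some $1\leq\mu\leq\tau_j$, which leaves at most $\mu\leq2^{\tau_j}$ values for $g_j$. Hence at most $2^MN^{|F|}$ tuples of shifts are compatible with $\psi$. By \eqref{EqCycles},
\begin{equation}\label{EqMovable}
\prob(S\text{ is movable})\leq\sum_\psi\frac{2^MN^{|F|+\cyc\psi}}{(N/e)^M}\leq(4e)^M\max_\psi N^{|F|}u^{M-\cyc\psi},
\end{equation}
where $\psi$ ranges over permutations without fixed points.

Let $T=\{i\in F:\tau_i<\lambda\}$. If $T$ is nonempty, \eqref{EqHyp} gives
\[N^{(1+\eps)|T|}\leq(eM/\tau_T)^{\tau_T}u^{-\tau_T}\leq e^Mu^{-\tau_T}.\]
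We have $z_i=1$ on $T$, while $N^{1+\eps}=u^{-\tau_iz_i}$ for $i\in F\setminus T$. It follows that
\begin{equation}\label{EqFree}
N^{|F|}\leq e^Mu^{-x},\qquad\text{where }x=\sum_{i\in F}\frac{\tau_iz_i}{1+\eps}.
\end{equation}

\paragraph{Comparing exponents.}
We claim that
\begin{equation}\label{EqCharge}
x+y(S)\leq(1-\eps/8)(M-\cyc\psi).
\end{equation}
Charge each slot of agent $i\in S$ the amount $(1-z_i)/\tau_i$, together with a further $z_i/(1+\eps)$ if $i\in F$. The charges total $x+y(S)$.

Consider a cycle of length $\ell\geq2$ closed by $j$, and mark one of its slots belonging to $j$. Any unmarked slot of the cycle belongs to some $i\leq j$. Since $j\notin F$, the charges of this slot and of the marked one add up to at most
\[\frac{1-z_i}2+\frac{z_i}{1+\eps}+\frac{1-z_j}2.\]
As $z_j\geq z_i$, this is at most $1-\eps z_i/2$. As $z_j\geq0$, we may instead bound the same two charges by $1/2+z_i$: indeed $\lambda\geq1$, so every agent $h$ has $z_h\geq1/\tau_h$, and hence $(1-z_h)/\tau_h\leq1/4$. Using the first bound when $z_i\geq1/4$ and the second otherwise, the two charges add up to at most $1-\eps/8$. Summing over the unmarked slots, the cycle carries at most $(1-\eps/8)(\ell-1)$. This proves \eqref{EqCharge}.

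Since $M-\cyc\psi\geq M/2$, inequalities \eqref{EqMovable}--\eqref{EqCharge} yield
\begin{equation}\label{EqOneSet}
\prob(S\text{ is movable})\leq\big(4e^2u^{\eps/16}\big)^Mu^{y(S)}.
\end{equation}

\paragraph{Counting sets of agents.}
Let $n_b$ be the number of agents with exactly $b$ cards. Applying \eqref{EqHyp} to them gives $n_b\leq eNu^{\lambda/b}$. Each of them has $u^{1-z_i}\leq u^{1-\lambda/b}$, so the sum of $u^{1-z_i}$ over these agents is at most $eM$. Therefore
\[\sum_{S:\,\tau_S=M}u^{y(S)}\leq2^M\prod_{i=1}^m\big(1+2^{-\tau_i}u^{1-z_i}\big)\leq2^M\exp\Big(eM\sum_{b\geq1}2^{-b}\Big)=(2e^e)^M.\]
By \eqref{EqOneSet}, some set with $M$ cards is movable with probability at most $(8e^{2+e}u^{\eps/16})^M$. The lemma follows from \eqref{EqSum}.
\end{proof}

\section{Moving many cards}\label{SecMany}

When a constant fraction of the deck moves, we can no longer afford to lose a constant factor per card. Throughout this section we assume \eqref{EqFix} and $m\leq N/\ln N$. Both hold in part (1) of either theorem; for Theorem \ref{TheoMain}, take $T$ to be all agents in \eqref{EqHyp}. Note that \eqref{EqFix} implies $|G|\leq N^3$.

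\begin{definition}
Put $\delta=(\ln N)^{-1/3}$. A deal is \emph{mixed} if, for all sets of agents $S,T$ and all $g\in G\setminus\{1\}$,
\[\big|\,|H_S\cap gH_T|-\tau_S\tau_T/N\,\big|\leq\delta N.\]
\end{definition}

\begin{lemma}\label{LemMixed}
The deal is mixed with probability $1-o(1)$.
\end{lemma}

\begin{proof}
We use the standard concentration inequality for permutations, which goes back to Maurey \cite{maurey}. If a function $f$ of a uniform bijection between $N$-sets changes by at most $c$ when two values are exchanged, then $\prob(|f-\E f|\geq t)\leq2\exp(-t^2/(2c^2N))$.

For $f=|H_S\cap gH_T|$ we may take $c=4$. If $gx\neq x$, then
\[\prob(x\in H_T,\ gx\in H_S)=\frac{\tau_S\tau_T-\tau_{S\cap T}}{N(N-1)},\]
so $\E f=\tau_S\tau_T/N+O(1)$ by \eqref{EqFix}. Each condition thus fails with probability at most $2\exp(-\delta^2N/33)$ for large $N$. There are at most $4^mN^3=\exp(O(N/\ln N))$ conditions.
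\end{proof}

Given $S$ and elements $(g_i)_{i\in S}$, say that a slot $t$ of $S$ \emph{agrees with} $h\in G$ if $g_tX(t)=hX(t)$. The next lemma adapts the entropy argument of \cite{radha,luria}, keeping a separate error term for each agent.

\begin{lemma}\label{LemEntropy}
Fix $S$, a set $U$ of $M$ cards, elements $(g_i)_{i\in S}$, and positive numbers $r$ and $c_i$ with $|U\cap g_i^{-1}U|\leq r$ for all $i\in S$. Consider the event that the sets $g_iH_i$ partition $U$ and that, for each $i\in S$, at most $c_i$ slots agree with $g_i$. Conditionally on $H_S=U$, its probability is at most
\[\prod_{i\in S}\Big(\frac r{eM}\exp\big(\pi\sqrt{c_i/r}\big)\Big)^{\tau_i}.\]
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the set of bijections from the slots of $S$ to $U$ for which the event holds. We may assume it is nonempty, and for this proof we take $X$ uniform in $\mathcal X$. Then $Y(t)=g_tX(t)$ is also a bijection onto $U$. Give the slots independent labels $\theta_t$, uniform in $[0,1]$, and reveal the values of $X$ in decreasing order of label.

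For a slot $t$ of agent $i$, let $Z_t$ count the cards $x\in U\cap g_i^{-1}U$ such that neither $X^{-1}(x)$ nor $Y^{-1}(g_ix)$ precedes $t$. The set of these cards is determined by the order and the earlier values, and it contains $X(t)$. The chain rule for entropy gives
\[\ln|\mathcal X|\leq\sum_t\E\ln Z_t.\]

Fix $X$ and $\theta_t=\theta$. If $X^{-1}(x)=Y^{-1}(g_ix)$, then this slot agrees with $g_i$, so there are at most $c_i$ such cards $x$. For any other $x$ the two slots are distinct. Neither is $t$, since either being $t$ forces $x=X(t)$ and makes them equal. Such an $x$ is therefore counted with probability $\theta^2$. By Jensen's inequality,
\[\E\ln Z_t\leq\int_0^1\ln(r\theta^2+c_i)\,d\theta\leq\ln r-2+\pi\sqrt{c_i/r},\]
where we used $\int_0^\infty\ln(1+\eta/\theta^2)\,d\theta=\pi\sqrt\eta$. It remains to divide $|\mathcal X|$ by $M!\geq(M/e)^M$.
\end{proof}

Let $E_S$ be the event that the deal is mixed and has a normal rearrangement with support $S$.

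\begin{lemma}\label{LemMany}
For large $N$, in a normal rearrangement of a mixed deal at most $c^*=2\sqrt\delta N$ slots of the support agree with any given $h\neq1$. Moreover, for fixed $u_0>0$ and uniformly over sets $S$ with $u\geq u_0$,
\[\prob(E_S)\leq|G|^{|S|}(u/e)^Me^{o(N)}.\]
\end{lemma}

\begin{proof}
Let $T_0$ and $T$ be the classes of $1$ and $h$. Then $H_{T_0}\cap hH_T=\varnothing$, so $\tau_T^2\leq\tau_{T_0}\tau_T\leq\delta N^2$. By \eqref{EqFix}, an agent outside $T$ has at most two slots agreeing with $h$. The total is at most $\sqrt\delta N+2m\leq c^*$.

On $E_S$, the set $U=H_S$ satisfies $|U\cap g^{-1}U|\leq r=(u^2+\delta)N$ for every $g\neq1$. Condition on any such $U$, and apply Lemma \ref{LemEntropy} with $c_i=c^*$ to each tuple of non-identity elements. The bound follows because $r/(eM)=(1+o(1))u/e$ and $c^*/r=o(1)$.
\end{proof}

We can now prove the positive halves of both theorems. Safety is given by Lemma \ref{LemSafe}. By Lemmas \ref{LemRigid} and \ref{LemMixed} and the results of Section \ref{SecFew}, it suffices to show that
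\begin{equation}\label{EqGoal}
\sum_{S:\,u\geq u_0}\prob(E_S)=o(1).
\end{equation}
This sum has at most $2^m=e^{o(N)}$ terms.

\begin{proof}[Proof of Theorem \ref{TheoMain}(1)]
By \eqref{EqHyp},
\[N^{|S|}(u/e)^M\leq(u/e)^{\eps M/(1+\eps)}\leq e^{-\eps u_0N/2},\]
so \eqref{EqGoal} follows from Lemma \ref{LemMany}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoEqual}(1)]
If $a\geq6\ln N$, then $|G|^{|S|}\leq e^{M/2}$ and Lemma \ref{LemMany} suffices. Assume then that $a<6\ln N$, so that $m>N/(6\ln N)$.

Choose a constant $\eta\in(0,1/2)$ so small that at most $e^{\eps m/4}$ sets have more than $(1-\eta)m$ agents. If $u_0\leq u\leq1-\eta$, then $|G|^{|S|}\leq e^M$ and Lemma \ref{LemMany} give $\prob(E_S)\leq(1-\eta)^{u_0N}e^{o(N)}$. These terms contribute $o(1)$.

Now let $u>1-\eta$. Here the error $e^{o(N)}$ must be improved to $e^{o(m)}$. Given a rearrangement with support $S$, call $h\in G$ \emph{rich} if more than $N^{2/3}$ slots agree with it. By \eqref{EqFix}, at most two slots agree with both of two distinct elements. If there were $\ell=\lceil2N^{1/3}\rceil$ rich elements, there would be at least $\ell N^{2/3}-\ell(\ell-1)>N$ slots. So the set $R$ of rich elements has size less than $\ell$, and there are at most $(|G|+1)^\ell=e^{o(m)}$ possibilities for it.

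Fix $R$ and $(g_i)_{i\in S}$. Apply Lemma \ref{LemEntropy} with $r=M$, taking $c_i=N^{2/3}$ if $g_i\notin R$ and $c_i=c^*$ otherwise. Since $M>N/2$ and $\ln N\leq a<6\ln N$, agent $i$ contributes a factor $e^{-a+o(1)}$ in the first case and at most $N^{-1+o(1)}$ in the second. Summing over the $g_i$ and over $R$,
\[\prob(E_S)\leq e^{o(m)}\Big(|G|e^{-a+o(1)}+\ell N^{-1+o(1)}\Big)^{|S|}\leq e^{o(m)}\big(e^{-\eps}+o(1)\big)^{m/2}.\]
These terms contribute at most $e^{-\eps m/4+o(m)}=o(1)$ in total, which proves \eqref{EqGoal}.
\end{proof}

\section{Optimality of the jigsaw protocol}\label{SecOpt}

All of our negative results come from one inequality. As in the conditional independence testing bound of Tyagi and Watanabe \cite[Theorem 3]{TW}, the idea is to compare the actual deal with independently chosen hands. We give a direct proof of the form we need.

\begin{lemma}\label{LemHolder}
Consider any protocol and let $p>0$. For a run $\rho$, let $\mathcal D_\rho$ be the set of deals $H$ such that $(H,\rho)$ is an informative execution and $\prob(H\mid\rho)\leq p$. Put $q(\rho)=\prob(\mathcal D_\rho\mid\rho)$. If $S$ is a set of $s$ agents with $0<s<m$, then
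\[\E\big[q(\rho)^{s+1}\big]\leq(eN/M)^Mp^s.\]
In particular, $\E[q(\rho)^m]\leq e^Np^{m-1}$.
\end{lemma}

\begin{proof}
Merge the agents outside $S$ into one player $0$. Her hand is the tuple $H_0=(H_i)_{i\notin S}$, and $w_0^\rho$ is the product of their functions in \eqref{EqProduct}. For $j\in S\cup\{0\}$, let $\mathcal B_j$ be the set of hands that $j$ may be dealt. The number of deals is $D=|\mathcal B_0|\,M!/\prod_{i\in S}\tau_i!$, so
\[\frac1D\prod_j|\mathcal B_j|\leq\frac{N^M}{M!}\leq(eN/M)^M.\]

Put $n=s+1$. Each map $H\mapsto H_j$ is injective on $\mathcal D_\rho$. By H\"older's inequality,
\begin{align*}
\prod_j\sum_{B\in\mathcal B_j}w_j^\rho(B)&\geq\Big(\sum_{H\in\mathcal D_\rho}\prob(\rho\mid H)^{1/n}\Big)^n\\
&=D\,\prob(\rho)\Big(\sum_{H\in\mathcal D_\rho}\prob(H\mid\rho)^{1/n}\Big)^n\geq D\,\prob(\rho)\,q(\rho)^np^{-s}.
\end{align*}
By \eqref{EqProduct}, the left side sums over $\rho$ to $\prod_j|\mathcal B_j|$. This proves the first claim. For the second, take $s=m-1$ and use $(eN/M)^M\leq e^N$.
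\end{proof}

If $\prob(H\mid\rho)\leq p$ for all executions, then the success probability is $P=\E q(\rho)$, and $P^n\leq\E[q(\rho)^n]$ for every $n\geq1$.

\begin{proof}[Proof of Theorem \ref{TheoMain}(2)]
Choose a set $S$ of $s\geq1$ agents with $(eN/M)^M\leq N^{(1-\eps)s}$. Then $M\leq s\ln N$, so some agent has at most $\ln N$ cards. Any given deal places some card in her hand. By perfect safety, the deal therefore has conditional probability at most $p=(\ln N)/N$ after every run.

If $s<m$, Lemma \ref{LemHolder} gives $P\leq(N^{-\eps}\ln N)^{s/(s+1)}=o(1)$. If $s=m$, then $e^N\leq N^{(1-\eps)m}$ and $m\geq N/\ln N$. The last claim of the lemma gives $P\leq N^{1/m}N^{-\eps}\ln N=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoEqual}(2) and (3)]
For (2), note that $a\leq3\ln N$ and $m\geq N/(3\ln N)$. For each $g\neq1$ choose four disjoint pairs $\{x,gx\}$ of distinct cards, which is possible by \eqref{EqFix}. If $gH=H$, each pair lies within a hand. So the probability that some $g\neq1$ fixes the deal is at most $N^3(a/(N-7))^4=o(1)$.

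If the protocol succeeds on any other deal, then by Lemma \ref{LemRigid} there are exactly $|G|$ possible deals. They are equally likely and all give informative executions, so $q(\rho)=1$ for $p=1/|G|$. By Lemma \ref{LemHolder}, this has probability at most
\[e^N|G|^{1-m}\leq N^3e^{-(\eps-o(1))m}=o(1).\]

For (3), a deal determines the owners of $k$ fixed cards. So $k$-perfect safety bounds its conditional probability by $p=(a/(N-k+1))^k=(1+o(1))m^{-k}$, and Lemma \ref{LemHolder} gives $P\leq e^ap^{1-1/m}$. The claim is trivial unless $e^a<m^k$. In that case $N\to\infty$ forces $m\to\infty$, so $p^{-1/m}=1+o(1)$, as needed.
\end{proof}

\section{Finding small decks}\label{SecDecks}

We now read off how many cards a large team needs.

\begin{corollary}
Fix $\eps\in(0,1)$ and let $m\to\infty$. If each of $m$ agents holds $a\geq\ln m+\ln\ln m+\eps$ cards, the cyclic jigsaw protocol succeeds with probability $1-o(1)$. If $N\leq(1-\eps)m\ln m$, then for every distribution type, every perfectly safe protocol succeeds with probability $o(1)$.
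\end{corollary}

\begin{proof}
Since $a-\ln a$ is increasing, the first hypothesis gives $a-\ln a\geq\ln m+\eps/2$ for large $m$. This says that $a\geq\ln N+\eps/2$, so Theorem \ref{TheoEqual}(1) applies. Under the second hypothesis, $\kappa\leq N/(m\ln N)\leq1-\eps$.
\end{proof}

Hands of bounded size are also allowed, provided that someone else holds enough cards.

\begin{corollary}
Fix an integer $b\geq2$ and a real $\beta>1$, and let $m\to\infty$. Suppose that $N=m^{\beta+o(1)}$, that $m-1$ agents hold $b$ cards each, and that Alice holds the rest. If $\beta>b/(b-1)$, the cyclic jigsaw protocol succeeds with probability $1-o(1)$. If $\beta<b/(b-1)$, every perfectly safe protocol succeeds with probability $o(1)$.
\end{corollary}

\begin{proof}
The ratio in \eqref{EqIndex} tends to infinity for sets containing Alice. Among the other sets it is least for the largest one. Hence $\kappa=b(1-1/\beta)+o(1)$, and Theorem \ref{TheoMain} applies.
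\end{proof}

For $b=2$ the critical exponent is $2$. Thus the quadratic deck used in \cite{shifted} for two-card hands has the best possible exponent, even among protocols that may fail. With three-card hands the exponent already drops to $3/2$.

\section{Concluding remarks}

Alice's preparation of the deck in the shifted projection protocol serves to make success certain. If success with high probability is enough, the agents may use a fixed cyclic labelling and speak all at once. Outside the window $\kappa=1+o(1)$, neither interaction nor randomness enlarges the range of distribution types for which this can be achieved.

Several questions remain. Theorem \ref{TheoMain} says nothing inside that window, and in particular its positive half does not cover one-card hands. For equal hands, there is a gap of about $\ln\ln m$ cards between the threshold of the jigsaw protocol and our bound for arbitrary perfectly safe protocols. We have not addressed how the agents might solve their puzzle in polynomial time. Finally, protecting four or more cards at the threshold $k\ln m$ would need another construction, since on large decks the only $4$-transitive groups are the alternating and symmetric ones.

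\end{document}
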